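\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rp}[1]{R_{\mathrm{peak}}^{(#1)}}
\newcommand{\Rmix}{R_{\mathrm{peak}}^{(\mathrm{mix})}}
\newcommand{\Runc}{R^*_{\mathrm{unc}}}

\begin{document}

\title{Coded Caching with Heterogeneous User Profiles: Smaller Optimality Gaps for Arbitrary and Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded caching with heterogeneous user profiles, the users are grouped into classes, and each user requests either a file common to all classes or a file unique to its own. Three schemes have been proposed for this setting. One is known to be within a factor of $8$ of the optimal peak rate for a limited range of cache sizes. Another is known to be within a factor of $2$ of the best peak rate attainable with uncoded placement.

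This paper improves both guarantees. We assume that the classes have equally many users and unique files, and that each library has at least as many files as there are users who may request from it. For every cache size, we show that memory sharing among the known schemes is within a factor of $3$ of the optimum over all codes, and within a factor of $3/2$ of the optimum under uncoded placement. When each class has a single user, we determine the optimum under uncoded placement exactly. The improvements come from lower bounds in which common and unique files are requested at the same time.
\end{abstract}

\section{Introduction}
\label{s-intro}

Caches at the edge of a network let a server move part of its traffic away from the busiest hours. Maddah-Ali and Niesen~\cite{mn} showed that coordinated caches also let one coded transmission serve many different requests. Their model, in which every user may request every file, is now well understood. The optimal peak rate under uncoded placement is known exactly~\cite{wtp,yma-exact}, and the unrestricted optimum was characterized within a factor of $2.00884$ in~\cite{yma-two}.

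Less is known when users have different interests. It can then be useful to cache files that one will never request~\cite{cw,be-selfish}. Wang and Peleato~\cite{wp} introduced a model with $K$ users in $G$ classes, $N_c$ common files, and $N_u$ unique files per class, for a total of $N=N_c+GN_u$ files. They proposed three schemes. Scheme~1 treats all files as common, Scheme~2 splits each cache between the two types of files, and Scheme~3 treats all files as unique.

Zhang, Wang, Aggarwal and Peleato~\cite{zwap} compared these schemes with a cut-set bound, which holds for arbitrary placement. For cache sizes $\frac NK\le M\le\frac N{2G}$, they obtained a gap of $8$ for Scheme~1. For $\frac GK(N_c+N_u)\le M\le\frac N{2G}$, they obtained gaps of $8+8\frac KG$ and $8\frac KG$ for Schemes~2 and~3. Their bound is trivial for $M\ge\frac NG$, although the optimal rate is positive until $M=N_c+N_u$. Brunero and Elia~\cite{be} later proved that Scheme~2 is within a factor of $2$ of the optimum under uncoded placement, for every $M$. They averaged a bound for demands with only common files and a bound for demands with only unique files. To our knowledge, these are the best previous guarantees for this model.

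We use the same assumptions as~\cite{be}: classes of equal size, $N_c\ge K$, and $N_u\ge K/G$. Our contributions are: 1)~a gap of $3$ under arbitrary placement, for every $M$, attained by memory sharing between Schemes~1 and~2; 2)~a gap of $4$ for Scheme~2 alone, for every $M$, and of $4-\frac2G$ for Scheme~1 alone, for $M\le\frac N{2G}$, both under arbitrary placement; 3)~a gap of $\frac32$ under uncoded placement, for every $M$, attained by the better of Schemes~1 and~2 if $G\ge3$ and by memory sharing among all three schemes if $G=2$; 4)~the exact optimum under uncoded placement when $G=K$. We also show that the factor $2$ of~\cite{be} cannot be reduced for Scheme~2 alone.

Our lower bounds start from an entropy inequality of Yu, Maddah-Ali and Avestimehr~\cite{yma-two}. To divide a coded cache between two libraries we use the sliding-window inequality of~\cite{jml}, as Hachem, Karamchandani and Diggavi~\cite{hkd} did for files with several popularity levels. Demands and user orders tailored to the demand sets have been used for other models in~\cite{be-selfish,wckc}. The step that is new here is to choose them so that both types of requests contribute to the same bound. Under uncoded placement, for instance, we concentrate the common requests in a few classes. Up to $G-1$ of those users can then be placed first in the order without weakening the bound for any other class.

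Section~\ref{s-background} gives the model and notation, and Section~\ref{s-schemes} recalls the three schemes. Section~\ref{s-lower} derives the lower bounds. Section~\ref{s-results} compares them with the schemes, and Section~\ref{s-conclusion} concludes. Three calculations are deferred to the Appendix.

\section{Background}
\label{s-background}

\subsection{System Model}

A server holds $N=N_c+GN_u$ independent files, each uniformly distributed on $F$ bits. It reaches $K$ users over an error-free broadcast link. The users form $G\ge2$ classes of $L=K/G$ users each. A user may request any of the $N_c$ common files or any of the $N_u$ files unique to its class. We write $W^c$ for the collection of common files, $W^u$ for the collection of all unique files, and $W^g_n$ for the $n$-th unique file of class $g$. All the results in this paper assume
\begin{equation}\label{eq:assume}
N_c\ge K,\qquad N_u\ge L,\qquad 0\le M\le N_c+N_u .
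\end{equation}
The parameters $G$, $L$, $N_c$ and $N_u$ are positive integers, and no continuous relaxation is used.

A \emph{code} gives each user $k$ a cache $Z_k$ of at most $MF$ bits, which may be any function of the files. For each admissible demand vector it specifies a broadcast $X$, such that every user recovers its request from $X$ and its own cache. The code has peak rate $R$ if its longest broadcast has $RF$ bits. Its placement is \emph{uncoded} if each $Z_k$ is a subset of the bits of the files. These bits may belong to files that user $k$ never requests.

\begin{definition}
$R^*(M)$ is the infimum of the peak rate over all $F$ and all codes. $\Runc(M)$ is the infimum over all $F$ and all codes with uncoded placement.
\end{definition}

\begin{definition}
A pair $(t_c,t_u)$ of nonnegative numbers is feasible if $N_ct_c+GN_ut_u\le KM$.
\end{definition}

Here $t_c$ and $t_u$ play the role of the number of cached copies of a common bit and of a unique bit. We set $t_1=KM/N$, so every feasible pair has $\min(t_c,t_u)\le t_1$. Entropies are measured in units of $F$ bits, and $x^+=\max(x,0)$.

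\subsection{Maddah-Ali and Niesen's Scheme}

Consider $n$ users and an integer $t\in[0,n]$. The scheme of~\cite{mn}, which we call MN's scheme, stores one segment of each file at each set of $t$ users. It sends one coded segment to each set of $t+1$ users, so its rate is
\begin{equation}
r_n(t)=\frac{n-t}{t+1}.
\end{equation}
If only $m$ users make a request, the sets containing none of them are skipped. The rate becomes
\begin{equation}\label{eq:partial}
\frac{\binom n{t+1}-\binom{n-m}{t+1}}{\binom nt}=\sum_{i=1}^m v_{n,i}(t),
\qquad\text{where}\quad
v_{n,i}(t)=\prod_{j=0}^{i-1}\Big(1-\frac t{n-j}\Big)^+ .
\end{equation}
The number $v_{n,i}(t)$ is the probability that $i$ distinct random users avoid a given set of $t$ users. We also use the formulas for $r_n$ and $v_{n,i}$ at real $t\ge0$. A product of nonnegative, nonincreasing, convex functions has the same three properties, so $v_{n,i}$ has them.

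\subsection{Rates at Non-Integer Points}

For real $t$, memory sharing achieves the piecewise linear interpolation of the rates at the integers. Let $\phi_n(t)$ be the interpolation of $r_n$, and let $\phi_n(t;m)$ be that of Eq.~\eqref{eq:partial}. We set both to zero for $t\ge n$. They are convex and nonincreasing in $t$.

The bounds for arbitrary placement will involve
\begin{equation}
e_n(i,t)=\Big(1-\frac{it}{n+1-i}\Big)^+\quad(1\le i\le n),\qquad \ell_n(t)=\sum_{i=1}^ne_n(i,t).
\end{equation}
We will often use
\begin{gather}
e_n(i,t)=\frac{\big(n+1-i(t+1)\big)^+}{n+1-i}\ge\Big(1-\frac{i(t+1)}{n+1}\Big)^+,\label{eq:elin}\\
\sum_{i\ge1}\Big(1-\frac ix\Big)^+\ge\frac{x-1}2\qquad(x>0).\label{eq:triangle}
\end{gather}
The two sides of Eq.~\eqref{eq:triangle} differ by $f(1-f)/(2x)$, where $f=x-\lfloor x\rfloor$.

\begin{lemma}\label{lem:phi}
For $0\le t\le n$,
\begin{equation}
r_n(t)\le\phi_n(t)\le2\ell_n(t),\qquad \phi_n(t)\le\frac98\cdot\frac{n+1}{t+1}-1 .
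\end{equation}
If also $t\ge2$, then $\phi_n(t)\le\frac43r_n(t)$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\section{Achievable Schemes}
\label{s-schemes}

The three schemes below are due to Wang and Peleato~\cite{wp}. We say that a scheme achieves the triple $(t_c,t_u,R)$ if it uses caches of size at most $(N_ct_c+GN_ut_u)/K$ and has peak rate at most $R$.

\subsection{Scheme 1: All Common}
MN's scheme is applied to all $K$ users and all $N$ files. This achieves $(t,t,\phi_K(t))$, and the peak rate at cache size $M$ is $\Rp1=\phi_K(t_1)$.

\subsection{Scheme 2: Split}
One instance of MN's scheme serves the common files to all users, and one further instance per class serves its unique files. This achieves $(t_c,t_u,\phi_K(t_c)+G\phi_L(t_u))$. More precisely, when $\alpha_g$ users of class $g$ request unique files, the rate is at most
\begin{equation}\label{eq:R2}
\phi_K\Big(t_c;K-\sum_g\alpha_g\Big)+\sum_g\phi_L(t_u;\alpha_g),
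\end{equation}
with equality for distinct requests. $\Rp2$ is the maximum of Eq.~\eqref{eq:R2} over the $\alpha_g$, minimized over feasible pairs.

\subsection{Scheme 3: All Unique}
Each class runs MN's scheme separately on its $N_c+N_u$ files. This achieves $(Gt,t,G\phi_L(t))$.

\subsection{Memory Sharing}
Different schemes can be applied to different portions of every file. Let $\Rmix$ be the smallest peak rate obtained in this way from Schemes~1--3 with caches of size at most $M$. The placement is still uncoded, so $R^*(M)\le\Runc(M)\le\Rmix$. If a convex combination of the above triples equals $(t_c,t_u,R)$ and $(t_c,t_u)$ is feasible, then $\Rmix\le R$.

Let $w(t)=t/(t+1)$, which is increasing and concave. At the integers of $[0,L]$ we have $\phi_K-G\phi_L=(G-1)w$. Hence, for $0\le t\le L$,
\begin{equation}\label{eq:delta}
\phi_K(t)-G\phi_L(t)\le(G-1)w(t)\le(G-1)w(L)=\phi_K(L).
\end{equation}

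\section{Lower Bounds on the Peak Rate}
\label{s-lower}

Fix a code with peak rate $R$, a demand vector, and an order of the users. Let $Z_{[i]}$ denote the caches of the first $i$ users, and let $D_i$ be the file requested by the $i$-th user. We start from the inequality~\cite[Lemma~2]{yma-two}
\begin{equation}\label{eq:chain}
R\ge\sum_{i=1}^KH(D_i\mid Z_{[i]},D_1,\ldots,D_{i-1}).
\end{equation}
Indeed, $X$ and $Z_{[i]}$ determine $D_i$, so the $i$-th term equals $H(X\mid Z_{[i]},D_1,\ldots,D_{i-1})-H(X\mid Z_{[i]},D_1,\ldots,D_i)$. These differences add up to at most $H(X)$.

We will average Eq.~\eqref{eq:chain} over random orders and demands. Each entropy is computed for a fixed order and demand, and $\E$ denotes the average over these choices.

\subsection{Arbitrary Placement}

A coded cache need not have a common section and a unique section. In the next theorem, $\mu_i$ replaces the size of the unique section when $i$ caches are viewed together.

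\begin{theorem}\label{thm:mixed}
For every code with peak rate $R$, there are numbers $M\ge\mu_1\ge\cdots\ge\mu_K\ge0$, with $\mu_G\le N_u$, such that for all $s\in\{0,\ldots,K\}$,
\begin{equation}\label{eq:mixed}
R\ge\sum_{i=1}^se_K\Big(i,\frac{K(M-\mu_i)}{N_c}\Big)+\sum_{i=s+1}^Ke_L\Big(\Big\lceil\frac iG\Big\rceil,\frac{L\mu_{G\lceil i/G\rceil}}{N_u}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Choose a uniformly random order $\sigma$ of the classes, and independent uniformly random orders within the classes. For $1\le j\le L$ and $1\le l\le G$, give position $(j-1)G+l$ to the $j$-th user of class $\sigma(l)$. We call positions $(j-1)G+1,\ldots,jG$ the $j$-th round.

Let $h_i=\E H(Z_{[i]}\mid W^c)$ and $\mu_i=h_i/i$. The distribution of the order is invariant under cyclic shifts. Submodularity, applied to positions $\{1,\ldots,i\}$ and $\{2,\ldots,i+1\}$, therefore gives $h_{i+1}+h_{i-1}\le2h_i$. Since $h_0=0$, the sequence $\mu_i$ is nonincreasing. This is the sliding-window inequality of~\cite{jml}. Clearly $\mu_1\le M$ and $h_G\le H(W^u)=GN_u$.

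Let the first $s$ users request distinct, uniformly random common files. Let $\pi$ be a uniformly random permutation of $\{1,\ldots,N_u\}$. A user after position $s$ that belongs to class $g$ and round $j$ requests $W^g_{\pi(j)}$. These file indices are chosen independently of the order and of each other.

Consider a position $i\le s$. Its request is uniform over the $N_c-i+1$ common files not yet requested. Those files are independent, so their mutual informations with $Z_{[i]}$, given $D_1,\ldots,D_{i-1}$, add up to at most $I(W^c;Z_{[i]})$. The average of the $i$-th term of Eq.~\eqref{eq:chain} is thus at least
\begin{equation}\label{eq:cterm}
1-\frac{\E I(W^c;Z_{[i]})}{N_c-i+1}\ge1-\frac{i(M-\mu_i)}{N_c-i+1}.
\end{equation}

Next, suppose that $\gamma\ge1$ positions of round $j$ come after $s$, and let $\Gamma$ be the set of their classes. Write $V_g=W^g_{\pi(j)}$. Let $U_j$ consist of $W^c$ and the files $W^g_{\pi(l)}$ for all $g$ and all $l<j$. By adding conditioning and using the chain rule, the corresponding $\gamma$ terms of Eq.~\eqref{eq:chain} add up to at least $H(V_\Gamma\mid Z_{[jG]},U_j)$.

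The set of users in the first $j$ rounds does not depend on $\sigma$. Given that set and $\pi$, the set $\Gamma$ is a uniformly random $\gamma$-subset of the classes. Han's inequality~\cite[Sec.~17.6]{ct} gives
\begin{equation}
\E H(V_\Gamma\mid Z_{[jG]},U_j)\ge\frac\gamma G\,\E H(V_1,\ldots,V_G\mid Z_{[jG]},U_j).
\end{equation}
The tuple $(V_1,\ldots,V_G)$ is chosen uniformly among $N_u-j+1$ independent tuples of files. Their mutual informations with $Z_{[jG]}$, given $U_j$, add up to at most $H(Z_{[jG]}\mid W^c)$. So the $\gamma$ terms contribute on average at least
\begin{equation}\label{eq:uterm}
\frac\gamma G\Big(G-\frac{h_{jG}}{N_u-j+1}\Big)=\gamma\Big(1-\frac{j\mu_{jG}}{N_u-j+1}\Big).
\end{equation}
By Eq.~\eqref{eq:assume}, $\frac{N_c}{N_c-i+1}\le\frac K{K-i+1}$ and $\frac{N_u}{N_u-j+1}\le\frac L{L-j+1}$. All the terms of Eq.~\eqref{eq:chain} are also nonnegative, and Eq.~\eqref{eq:mixed} follows.
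\end{proof}

For demands with a single type of file, one division of the cache works at all positions.

\begin{theorem}\label{thm:pure}
For every code with peak rate $R$, there is a feasible pair $(t_c,t_u)$ with $R\ge\max\{\ell_K(t_c),G\ell_L(t_u)\}$.
\end{theorem}

\begin{proof}
With the same random order, let
\begin{equation}
M_c=\max_i\frac{\E I(W^c;Z_{[i]})}i,\qquad M_u=\max_i\frac{\E I(W^u;Z_{[i]})}i,
\end{equation}
and let the maxima be attained at $i_c$ and $i_u$. Independence of the files gives $I(W^u;Z_{[i]})\le H(Z_{[i]}\mid W^c)$. If $i_c\le i_u$, it follows that $M_u\le\mu_{i_u}\le\mu_{i_c}\le M-M_c$. If $i_c>i_u$, the same argument applies with $W^c$ and $W^u$ exchanged. Thus $(t_c,t_u)=(KM_c/N_c,LM_u/N_u)$ is feasible.

For $s=K$, the left side of Eq.~\eqref{eq:cterm} gives $R\ge\ell_K(t_c)$. For $s=0$, no common file is requested, and $W^c$ can be omitted from $U_j$. Then $h_{jG}$ in Eq.~\eqref{eq:uterm} is replaced by $\E I(W^u;Z_{[jG]})\le jGM_u$, which gives $R\ge G\ell_L(t_u)$.
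\end{proof}

\subsection{Uncoded Placement}

We now let $m$ entire classes request common files. For $1\le m\le G-1$, put $s=\min(G-1,mL)$. For an integer $n\in[0,K]$, put $a=mn/G$ and
\begin{equation}\label{eq:Cm}
C_m(n)=\max\Bigg\{\sum_{i=1}^sv_{mL,i}(a)+\frac{(mL-s-a)^+\,v_{mL,s}(a)}{n+1},\ \ \sum_{i=1}^s\Big(1-\frac{in}K\Big)\Bigg\}.
\end{equation}
Extend $C_m$ to $[0,K]$ by linear interpolation. Both expressions in Eq.~\eqref{eq:Cm} are convex and nonincreasing in $n$, and hence so is $C_m$.

\begin{theorem}\label{thm:uncbound}
For every code with uncoded placement and peak rate $R$, there is a feasible pair with $t_c\le K$ and $t_u\le L$ such that
\begin{align}
R&\ge\max\{\phi_K(t_c),G\phi_L(t_u)\},\label{eq:be}\\
R&\ge C_m(t_c)+(G-m)\phi_L(t_u),\qquad m=1,\ldots,G-1.\label{eq:unc}
\end{align}
\end{theorem}

\begin{proof}
For a bit of a file, let $T$ be the set of users that cache it. Let $t_c$ be the mean of $|T|$ over all common bits, and let $t_u$ be the mean of $\min(|T|,L)$ over all unique bits. Counting the cached bits shows that this pair is feasible.

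Say that a user \emph{precedes} $T$ if it is not in $T$ and comes before every member of $T$. With uncoded placement and distinct requests, the $i$-th term of Eq.~\eqref{eq:chain} is the fraction of the bits of $D_i$ for which the $i$-th user precedes $T$. This is the acyclic index coding bound used in~\cite{wtp,yma-exact,be}.

Fix $m\in\{0,\ldots,G\}$ and select $m$ classes uniformly at random. Their users request distinct, uniformly random common files. In each other class, the users request distinct, uniformly random unique files. Fill the first $s=\min(G-1,mL)$ positions, which we call the head, with a uniformly random sequence of distinct users from the selected classes. Order all the remaining users uniformly at random after the head.

\emph{Unique files.} Consider a bit unique to class $g$ with $|T|=n<L$, and suppose that $b$ members of $T$ lie outside class $g$. With probability $1-m/G$, class $g$ is not selected, and we condition on this event. Each user outside class $g$ is then in the head with probability $s/(K-L)\le1/L$. So the head avoids $T$ with probability at least $1-b/L$. When it does, each of the $L-n+b$ users of class $g$ outside $T$ precedes $T$ with probability $1/(n+1)$. Moreover,
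\begin{equation}
(L-n+b)\Big(1-\frac bL\Big)=L-n+\frac{b(n-b)}L\ge L-n .
\end{equation}
The expected number of users of class $g$ that request unique files and precede $T$ is therefore at least $(1-m/G)\,\phi_L(\min(|T|,L))$. This also holds, trivially, if $|T|\ge L$. We average over the bits, sum over $g$, and apply Jensen's inequality. The unique requests contribute at least $(G-m)\phi_L(t_u)$ to the average of Eq.~\eqref{eq:chain}.

\emph{Common files.} Let $1\le m\le G-1$, and consider a common bit with $|T|=n$. Let $A$ be the number of members of $T$ in the selected classes, so that $\E A=mn/G=a$. Given the selected classes, the expected number of their users that precede $T$ is
\begin{equation}\label{eq:givenA}
\sum_{i=1}^sv_{mL,i}(A)+\frac{(mL-s-A)^+\,v_{mL,s}(A)}{n+1}.
\end{equation}
The sum counts the users in the head, and the last term counts those after it. This expression is convex in $A$, so its mean is at least the first expression in Eq.~\eqref{eq:Cm}. The union bound gives $v_{mL,i}(A)\ge1-iA/(mL)$, so its mean is also at least the second. By convexity of $C_m$, the common requests contribute at least $C_m(t_c)$. This proves Eq.~\eqref{eq:unc}.

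Taking $m=0$ gives $R\ge G\phi_L(t_u)$. For $m=G$ the order is uniform, so on average $r_K(|T|)$ users precede $T$. This gives $R\ge\phi_K(t_c)$.
\end{proof}

\begin{remark}
Apart from the interpolation between integers, the two inequalities in Eq.~\eqref{eq:be} are those proved in~\cite{be}. The improvement comes from Eq.~\eqref{eq:unc}.
\end{remark}

\section{Results}
\label{s-results}

This section compares the schemes with the lower bounds, first for arbitrary placement and then for uncoded placement. Table~\ref{tab:summary} lists the resulting gaps.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Benchmark & Scheme & Previous gap & This paper\\
\hline
$R^*$ & Memory sharing & $8$, for $\frac NK\le M\le\frac N{2G}$~\cite{zwap} & $3$, for all $M$\\
$R^*$ & Scheme 1 & $8$, for $\frac NK\le M\le\frac N{2G}$~\cite{zwap} & $4-\frac2G$, for $M\le\frac N{2G}$\\
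$R^*$ & Scheme 2 & $8+8L$, for $\frac{N_c+N_u}L\le M\le\frac N{2G}$~\cite{zwap} & $4$, for all $M$\\
$\Runc$ & Memory sharing & $2$, for all $M$~\cite{be} & $\frac32$, for all $M$\\
$\Runc$, $G=K$ & Scheme 2 & $2$, for all $M$~\cite{be} & $1$, for all $M$\\
\hline
\end{tabular}
\caption{Gaps to the optimal peak rate when $N_c\ge K$ and $N_u\ge L$}
\label{tab:summary}
\end{table}

\subsection{Gap under Arbitrary Placement}

\begin{theorem}\label{thm:three}
For the heterogeneous user profile model with $N_c\ge K$, $N_u\ge K/G$, and any $0\le M\le N_c+N_u$,
\begin{equation}
\Rmix\le3R^*(M).
\end{equation}
Only Schemes~1 and~2 are needed to attain this bound.
\end{theorem}

\begin{proof}
Take any code with peak rate $R$. With $\mu_i$ from Theorem~\ref{thm:mixed}, let
\begin{equation}
t_c=\frac{K(M-\mu_G)}{N_c},\qquad t_u=\frac{L\mu_G}{N_u}\le L .
\end{equation}
Then $N_ct_c+GN_ut_u=KM=Nt_1$. So the pair is feasible, and $t_1$ lies between $t_c$ and $t_u$.

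\emph{Case 1: $t_u>t_1$.} We show that $\Rp1\le3R$. Apply Eq.~\eqref{eq:mixed} with the largest $s$ for which $L\mu_s/N_u>t_1$. Then $s\ge G$. Since $M=t_1(N_c/K+N_u/L)$ and $\mu_i$ is nonincreasing, the second argument of every term is at most $t_1$.

Put $x=(K+1)/(t_1+1)$ and $q=G/x$. If $q\ge1$, then $e_K(i,t_1)=0$ for $i>G$. Hence $R\ge\ell_K(t_1)\ge\frac12\Rp1$ by Lemma~\ref{lem:phi}.

Suppose that $q<1$. By Eq.~\eqref{eq:elin}, the $i$-th term is at least $1-i/x$ for $i\le G$. Since $K+1\le G(L+1)$, every term in round $j$, of either type, is at least $(1-jq)^+$, and this quantity vanishes for $j>L$. Eq.~\eqref{eq:triangle} now gives
\begin{equation}
R\ge G-\frac{(G+1)q}2+G\Big(\frac{1/q-1}2-(1-q)\Big)=\frac x2(1-q+q^2)-\frac q2 .
\end{equation}
Lemma~\ref{lem:phi} gives $\Rp1\le\frac98x-1$, and $x\ge2/q$. Therefore
\begin{equation}
3R-\Rp1\ge\frac{3x}2\Big(q-\frac12\Big)^2-\frac{3q}2+1\ge\frac{6q^2-8q+3}{4q}>0 .
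\end{equation}

\emph{Case 2: $t_u\le t_1\le t_c$.} Put $y=t_u/L$, $\ell=\ell_L(t_u)$ and $R_u=G\phi_L(t_u)$. We have $R_u\le2G\ell$ and $\ell\ge e_L(1,t_u)=1-y$. Since $\mu_i\ge\mu_G$ for $i\le G$, Eq.~\eqref{eq:mixed} gives
\begin{equation}\label{eq:first}
R\ge G\ell+\sum_{i=1}^s\big(e_K(i,t_c)-(1-y)\big),\qquad 0\le s\le G.
\end{equation}
In particular $R\ge G\ell$. If $t_c\ge K$, Scheme~2 has rate at most $R_u\le2R$. If $y\le\frac13$, then $\ell\ge\frac12r_L(t_u)\ge w(t_u)$, and Eq.~\eqref{eq:delta} gives $\Rp1\le\phi_K(t_u)\le3G\ell\le3R$. From now on, assume that $t_c<K$ and $y>\frac13$.

When $t_c<2L$, let $p=t_c/L$ and $\eta=(p-y)/(2-y)\in[0,1)$. Apply Scheme~1 with parameter $t_u$ to a fraction $1-\eta$ of each file, and Scheme~2 with the pair $(2L,t_u)$ to the rest. The average pair is $(t_c,t_u)$. By Eq.~\eqref{eq:delta}, the rate is at most $R_u+\Delta$, where
\begin{equation}\label{eq:share}
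\Delta=(1-\eta)(G-1)w(t_u)+\eta\Big(\frac G2-1\Big)w(2L)\le\Big(G-1-\frac{\eta G}2\Big)w(t_c).
\end{equation}
To see the inequality, normalize the two coefficients so that they add up to one. The weight on $2L$ is then at most $\eta$, and $w$ is concave and increasing.

If $G=2$, then $t_c<K=2L$ and $\Delta\le1-\eta\le2-p=2e_K(1,t_c)$. Add Eq.~\eqref{eq:first} with $s=0$ to twice Eq.~\eqref{eq:first} with $s=1$. This yields $3R\ge6\ell-2(1-y)+2e_K(1,t_c)\ge R_u+\Delta$, as required.

Now let $G\ge3$. Put $r=r_K(t_c)$ and $x=y(r+1)$, and note that $x\le(Gt_u+y)/(t_u+1)\le G$. Use Eq.~\eqref{eq:first} with $s=\lfloor x\rfloor$. By Eq.~\eqref{eq:elin}, its $i$-th summand is at least $y(1-i/x)$, so Eq.~\eqref{eq:triangle} gives $R\ge G\ell+y(x-1)/2$. Hence
\begin{equation}
3R\ge R_u+B,\qquad B=\frac32y^2r+(1-y)\Big(G-\frac32y\Big).
\end{equation}
If $t_c\ge2L$, then $2r\le G-2$, and
\begin{equation}
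B\ge\Big(\frac32y^2-2y+2\Big)r\ge\frac43r\ge\phi_K(t_c)
\end{equation}
by Lemma~\ref{lem:phi}. So $\Rp2\le3R$.

If $t_c<2L$, it is enough to show that $B\ge\Delta$. Let $z=1/(2-y)$, so that $\eta=z(p-y)$. We use $r=(G/p-1)w(t_c)$, $w(t_c)\le1$, and Eq.~\eqref{eq:share} to get
\begin{align}
\frac{B-\Delta}{w(t_c)}&\ge G\Big(\frac{3y^2}{2p}+\frac{z(p-y)}2-y\Big)+1-\frac32y\\
&\ge y\Big[G\Big(\sqrt{3z}-\frac z2-1\Big)-\Big(\frac32-\frac1y\Big)\Big].\label{eq:bracket}
\end{align}
The second step is the inequality $\frac{3y^2}{2p}+\frac{zp}2\ge y\sqrt{3z}$. The function $\sqrt{3z}-z/2-1$ is increasing on $[0,1]$. For $y$ in $[\frac13,\frac23]$, $[\frac23,\frac89]$ and $[\frac89,1]$, the value of $z$ is at least $\frac35$, $\frac34$ and $\frac9{10}$, so this function is at least $0$, $\frac18$ and $\frac16$, respectively. On the same intervals, $\frac32-\frac1y$ is at most $0$, $\frac38$ and $\frac12$. Since $G\ge3$, Eq.~\eqref{eq:bracket} is nonnegative.
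\end{proof}

The gaps of Schemes~1 and~2 also improve when they are used alone.

\begin{theorem}\label{thm:single}
If $N_c\ge K$ and $N_u\ge K/G$, then $\Rp2\le4R^*(M)$ for all $0\le M\le N_c+N_u$. For $M<N/G$,
\begin{equation}\label{eq:single}
\Rp1\le2\,\frac{N-M}{N-GM}\,R^*(M).
\end{equation}
In particular, $\Rp1\le(4-\frac2G)R^*(M)$ for $M\le\frac N{2G}$.
\end{theorem}

\begin{proof}
Take a code with peak rate $R$ and the pair from Theorem~\ref{thm:pure}. By Lemma~\ref{lem:phi}, both $\phi_K(t_c)$ and $G\phi_L(t_u)$ are at most $2R$. This proves the claim for Scheme~2.

Let $M<N/G$, that is, $t_1<L$. If $t_c\le t_1$, then $\Rp1\le\phi_K(t_c)\le2R$. Otherwise $t_u\le t_1$, so $G\phi_L(t_1)\le2R$. Eq.~\eqref{eq:delta} and $\phi_L\ge r_L$ then give
\begin{equation}
\Rp1\le G\phi_L(t_1)\Big(1+\frac{(G-1)t_1}{K-Gt_1}\Big)\le2R\,\frac{K-t_1}{K-Gt_1},
\end{equation}
which is Eq.~\eqref{eq:single}.
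\end{proof}

\subsection{Gap under Uncoded Placement}

In Eq.~\eqref{eq:unc}, selecting a fraction $\beta$ of the classes gives up that fraction of the bound for unique files. The next lemma shows that a fraction $(1+\beta)/2$ of the bound for common files can be gained in return.

\begin{lemma}\label{lem:key}
Let $G\ge3$ and $L\ge2$. There is a random variable $m$ with values in $\{1,\ldots,G-1\}$ such that $\beta=\E m/G\le\frac13$ and
\begin{equation}
\E C_m(n)\ge\frac{1+\beta}2\,r_K(n)\qquad\text{for all integers } n\in[L,K].
\end{equation}
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

With two classes, selecting a class gives up half of the bound for unique files. Scheme~3 makes up for this loss.

\begin{lemma}\label{lem:two}
Let $G=2$, and let $(t_c,t_u)$ be feasible with $t_u\le t_c\le2t_u\le K$. Then $\Rmix\le\frac32\big(C_1(t_c)+\phi_L(t_u)\big)$.
\end{lemma}
\begin{proof}
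See Appendix.
\end{proof}

With one user per class, there is no gap at all.

\begin{theorem}\label{thm:exact}
If $G=K$, $N_c\ge K$ and $N_u\ge1$, then for all $0\le M\le N_c+N_u$,
\begin{equation}
\Runc(M)=\Rp2=\min_{(t_c,t_u)}\ \max_{m\in\{0,\ldots,K\}}\big\{\phi_K(t_c;m)+(K-m)(1-t_u)\big\},
\end{equation}
where the minimum is over feasible pairs with $t_c\le K$ and $t_u\le1$.
\end{theorem}

\begin{proof}
The second equality is Eq.~\eqref{eq:R2} with $L=1$. For the converse, return to the proof of Theorem~\ref{thm:uncbound}. When $L=1$, the $m$ users requesting common files occupy the first $m$ positions, and they form a uniformly random sequence of distinct users. The expected number of them that precede $T$ is exactly $\phi_K(|T|;m)$. Jensen's inequality gives $R\ge\phi_K(t_c;m)+(K-m)\phi_1(t_u)$ for every $m$, with the same pair $(t_c,t_u)$. Finally, $\phi_1(t_u)=1-t_u$.
\end{proof}

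\begin{theorem}\label{thm:threehalves}
For the heterogeneous user profile model with $N_c\ge K$, $N_u\ge K/G$, and any $0\le M\le N_c+N_u$,
\begin{equation}
\Rmix\le\frac32\,\Runc(M).
\end{equation}
If $G\ge3$, then $\min\{\Rp1,\Rp2\}\le\frac32\Runc(M)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:exact}, we may assume that $L\ge2$. Take a code with uncoded placement and peak rate $R$. Let $(t_c,t_u)$ be the pair from Theorem~\ref{thm:uncbound}, and put $R_u=G\phi_L(t_u)$. If $t_c\le t_u$, then $\Rp1\le\phi_K(t_c)\le R$. So assume that $t_c>t_u$.

Let $G=2$. If $t_c\ge2t_u$, Scheme~3 has rate at most $R_u\le R$. Otherwise the claim follows from Lemma~\ref{lem:two} and Eq.~\eqref{eq:unc} with $m=1$.

Let $G\ge3$, and put $R_c=\phi_K(\max(t_c,L))$. If $t_c\ge L$, then $\Rp2\le R_c+R_u$. If $t_c<L$, then $\Rp1\le\phi_K(t_u)\le R_c+R_u$ by Eq.~\eqref{eq:delta}. It remains to bound $R_c+R_u$.

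Take $m$ from Lemma~\ref{lem:key}. We have $\E C_m(t_c)\ge\frac{1+\beta}2R_c$, by interpolation if $t_c\ge L$ and by monotonicity of $C_m$ if $t_c<L$. Averaging Eq.~\eqref{eq:unc} over $m$ gives
\begin{equation}\label{eq:avgm}
R\ge\frac{1+\beta}2R_c+(1-\beta)R_u .
\end{equation}
Eq.~\eqref{eq:be} gives $R\ge R_c$. Multiply this by $(1-3\beta)/2\ge0$ and add it to Eq.~\eqref{eq:avgm}. The result is
\begin{equation}
\frac32(1-\beta)R\ge(1-\beta)(R_c+R_u),
\end{equation}
which proves the theorem.
\end{proof}

\begin{remark}
No constant below $2$ holds for Scheme~2 alone. Let $G=2$ and $N_c=2N_u=K$, and fix a positive integer $t_1$. Feasibility then means $t_c+t_u\le2t_1$. Take $\alpha_1=\alpha_2=L/2$ in Eq.~\eqref{eq:R2}, and let $L\to\infty$ through even values. For each integer $t$, the ratio $\phi_n(t;n/2)/n$ tends to $\psi(t)=\int_0^{1/2}(1-z)^t\,dz$, and $\psi$ is convex and decreasing. Only finitely many integers $t$ are involved, so
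\[
\liminf_{L\to\infty}\frac{\Rp2}K\ge2\psi(t_1)=\frac{2(1-2^{-t_1-1})}{t_1+1}.
\]
Meanwhile $\Runc(M)/K\le\Rp1/K\le1/(t_1+1)$. For large $t_1$ and $L$, the gap of Scheme~2 is therefore arbitrarily close to $2$.
\end{remark}

\section{Conclusion}
\label{s-conclusion}

We studied the peak rate of coded caching with equal user classes, $N_c\ge K$ common files, and $N_u\ge K/G$ unique files per class. At every cache size, memory sharing among the schemes of Wang and Peleato is within a factor of $3$ of the optimum, and within a factor of $3/2$ of the optimum under uncoded placement. With one user per class, Scheme~2 is exactly optimal under uncoded placement.

We do not claim that the constants $3$ and $3/2$ are the best possible. Natural next questions are the exact tradeoff under uncoded placement for $1<G<K$, classes of unequal sizes, and corresponding bounds for the average rate.

\begin{thebibliography}{13}

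\bibitem{mn}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp. 2856--2867, 2014.

\bibitem{wtp}
K.~Wan, D.~Tuninetti, and P.~Piantanida, ``An index coding approach to caching with uncoded cache placement,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, pp. 1318--1332, 2020.

\bibitem{yma-exact}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp. 1281--1296, 2018.

\bibitem{yma-two}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, pp. 647--663, 2019.

\bibitem{cw}
C.-H. Chang and C.-C. Wang, ``Coded caching with heterogeneous file demand sets---the insufficiency of selfish coded caching,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2019.

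\bibitem{be-selfish}
F.~Brunero and P.~Elia, ``Unselfish coded caching can yield unbounded gains over symmetrically selfish caching,'' arXiv:2109.04807, 2021.

\bibitem{wp}
S.~Wang and B.~Peleato, ``Coded caching with heterogeneous user profiles,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2019, pp. 2619--2623.

\bibitem{zwap}
C.~Zhang, S.~Wang, V.~Aggarwal, and B.~Peleato, ``Coded caching with heterogeneous user profiles,'' arXiv:2201.10646, 2022; also \emph{IEEE Trans. Inf. Theory}, doi:10.1109/TIT.2022.3186210.

\bibitem{be}
F.~Brunero and P.~Elia, ``On the optimality of coded caching with heterogeneous user profiles,'' in \emph{Proc. IEEE Inf. Theory Workshop (ITW)}, 2022, arXiv:2210.06066.

\bibitem{jml}
J.~Jiang, N.~Marukala, and T.~Liu, ``Symmetrical multilevel diversity coding and subset entropy inequalities,'' arXiv:1111.0689, 2011.

\bibitem{hkd}
J.~Hachem, N.~Karamchandani, and S.~Diggavi, ``Coded caching for multi-level popularity and access,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~5, pp. 3108--3141, 2017.

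\bibitem{wckc}
K.~Wan, M.~Cheng, M.~Kobayashi, and G.~Caire, ``On the optimal memory-load tradeoff of coded caching for location-based content,'' \emph{IEEE Trans. Commun.}, vol.~70, no.~5, pp. 3047--3062, 2022.

\bibitem{ct}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:phi}}

\begin{proof}
Let $u=\lfloor t\rfloor+1$ and $f=t-\lfloor t\rfloor$. Interpolating $r_n(t)+1=(n+1)/(t+1)$ gives
\begin{equation}\label{eq:interp}
\phi_n(t)-r_n(t)=\frac{n+1}{t+1}\cdot\frac{f(1-f)}{u(u+1)}.
\end{equation}
The last fraction lies in $[0,\frac18]$. This proves $\phi_n\ge r_n$ and the bound with $\frac98$. The two interpolated values of $r_n$ have denominators at least $u$, so $\phi_n(t)\le(n-t)/u$. For $t\ge2$, this is at most $\frac43r_n(t)$.

It remains to prove $\phi_n\le2\ell_n$. The function $\ell_n$ is linear between consecutive points $t=(n+1)/k-1$, $k=1,\ldots,n+1$. Since $\phi_n$ is convex, it suffices to check these points. For $k=1$, both sides vanish. For $k\ge2$ and $i<k$,
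\begin{equation}
e_n(i,t)=\Big(1-\frac ik\Big)\frac{n+1}{n+1-i}\ge\Big(1-\frac ik\Big)\Big(1+\frac i{n+1}\Big).
\end{equation}
Summing over $i$, and using $r_n(t)=k-1$, we obtain
\begin{equation}
2\ell_n(t)\ge k-1+\frac{k^2-1}{3(n+1)}\ge r_n(t)+\frac{k^2}{4(n+1)}=r_n(t)+\frac k{4(t+1)}.
\end{equation}
This is at least $\phi_n(t)$ by Eq.~\eqref{eq:interp}, because $u(u+1)\ge t+1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
First fix $m\in\{1,\ldots,G-1\}$ and an integer $n\in[L,K]$. Put $J=mL$, $b=m/G$, $a=bn$ and $s=\min(G-1,J)$. Note that $a\le J\le Ga$. We estimate
\begin{equation}
\delta_m(n)=C_m(n)-\frac{1+b}2\,r_K(n).
\end{equation}

\emph{Step 1: if $a\ge1$, then $\delta_m(n)\ge0$.} Write $v_i=v_{J,i}(a)$, with $v_0=1$, and $Y_i=(J-i-a)^+v_i$. Then $Y_{i-1}=(J-i+1)v_i$, so $Y_{i-1}-Y_i\le(a+1)v_i$. Also $Y_0=J-a=b(K-n)$ and $Y_s=hY_0$, where
\begin{equation}
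h=\prod_{j=0}^{s-1}\Big(1-\frac{a+1}{J-j}\Big)^+ .
\end{equation}
The first expression in Eq.~\eqref{eq:Cm} therefore gives
\begin{equation}\label{eq:Ch}
C_m(n)\ge b(K-n)\Big(\frac{1-h}{a+1}+\frac h{n+1}\Big)=r_K(n)\Big(b+(1-b)\frac{a(1-h)}{a+1}\Big).
\end{equation}
If $s=J$, then $h=0$. Otherwise $s=G-1$. Replacing $J$ by $Ga\ge J$ can only increase $h$, and the resulting factors are nonnegative because $a\ge1$. Thus
\begin{equation}
h\le\prod_{j=0}^{G-2}\frac{Ga-a-j-1}{Ga-j}
=\frac{(G-1)(a-1)}{Ga}\prod_{j=1}^{G-2}\Big(1-\frac a{Ga-j}\Big)
\le\frac{a-1}a\Big(1-\frac1G\Big)^{G-1}\le\frac{a-1}{2a}.
\end{equation}
In both cases $a(1-h)/(a+1)\ge\frac12$, and Eq.~\eqref{eq:Ch} gives $\delta_m(n)\ge0$.

\emph{Step 2: the case $a<1$.} Here $J\le Ga<G$, so $s=J$. The second expression in Eq.~\eqref{eq:Cm} equals $J-(J+1)a/2$. Expanding, and using $aK=Jn$, we get
\begin{equation}\label{eq:smalla}
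\delta_m(n)\ge\frac{(1-a)\big(mL(n+1)+n-K\big)}{2(n+1)}.
\end{equation}

\emph{Step 3: choice of $m$.} Let $m=\lceil(G-1)/(L+1)\rceil$. For $n\ge L$ we have $mL(n+1)+n\ge L(G-1)+L=K$, so Steps~1 and~2 give $\delta_m(n)\ge0$. We must also check that $m\le G/3$. If $L\ge3$, then $m=1$ for $G\le5$, and $m\le(G+2)/4\le G/3$ for $G\ge6$. If $L=2$, then $m\le G/3$ unless $G\equiv2\pmod3$.

In the remaining case, $L=2$ and $G=3k+2$ with $k\ge1$. Let $m=k$ with probability $\frac13$ and $m=k+1$ with probability $\frac23$, so that $\beta=\frac13$. For $n\ge3$, both values satisfy $mL(n+1)+n\ge8k+3\ge K$, and hence $\delta_m(n)\ge0$. For $n=2$, both values have $a<1$, and Eq.~\eqref{eq:smalla} gives
\begin{equation}
\E\delta_m(2)\ge-\frac13\cdot\frac{k+2}{3G}+\frac23\cdot\frac{2k}{3G}=\frac{3k-2}{9G}>0 .
\end{equation}
So $\E\delta_m(n)\ge0$ in all cases, which is the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}

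\begin{proof}
Let $\xi$ be uniform on $[0,1)$, and put $n=\lfloor t_c+\xi\rfloor$ and $j=\lfloor t_u+\xi\rfloor$. Then $j\le n\le2j+1$, $n\le K$ and $j\le L$. The mean of $(n,j)$ is $(t_c,t_u)$, and the mean of $C_1(n)+r_L(j)$ is $C_1(t_c)+\phi_L(t_u)$. By memory sharing, it suffices to achieve the triple $\big(n,j,\frac32(C_1(n)+r_L(j))\big)$ for each such pair of integers.

Put $x=n/K$, $r=r_K(n)$ and $u=2r_L(j)$. With $m=s=1$ and $a=n/2$, Eq.~\eqref{eq:Cm} gives
\begin{equation}
C_1(n)\ge(1-x)\Big(1+\frac{L-1-n/2}{n+1}\Big)=\frac{(1+x)r}2 .
\end{equation}
It is therefore enough to achieve the rate $S=\frac34\big((1+x)r+u\big)$.

If $n=j=0$, any of the schemes has rate $K\le S$. If $n=2j+1$, then $n<K$, and Scheme~3 has rate $u=2r(K-n+1)/(K-n)$. This is at most $3r$ when $n\le K-2$. When $n=K-1$, it equals $4r$, and $x\ge\frac12$. In both cases $u\le3(1+x)r$, which is equivalent to $u\le S$.

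Finally, let $1\le j\le n\le2j$, and put $\kappa=(n+1)/(j+1)\in[1,2]$. Scheme~2 achieves $(n,j,r+u)$. Sharing between the triples $(j,j,r_K(j))$ of Scheme~1 and $(2j,j,u)$ of Scheme~3 achieves $(n,j,\kappa r)$, since $\kappa r=(K-n)/(j+1)$. If $\kappa\le3x$, then
\begin{equation}
\min(\kappa r,r+u)\le\frac14\kappa r+\frac34(r+u)\le S .
\end{equation}
If $\kappa>3x$, we show that $\kappa r\le S$, or equivalently that $3(\kappa r-u)\le(3-\kappa+3x)r$. Since $n/j\ge\kappa$,
\begin{equation}
3(\kappa r-u)=3\Big(2-\frac nj\Big)w(j)\le(6-3\kappa)\,w(n).
\end{equation}
On the other hand, $r=w(n)(1-x)/x$ and $x<\kappa/3$, so
\begin{equation}
(3-\kappa+3x)r=(1-x)\Big(\frac{3-\kappa}x+3\Big)w(n)\ge\Big(\frac9\kappa-3\Big)w(n).
\end{equation}
The claim follows because $\kappa+3/\kappa\ge2\sqrt3>3$.
\end{proof}

\end{document}
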